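# Ky Fan's inequality under semicontinuity outside sets of small one-dimensional content, and applications to bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider equilibrium bifunctions on a convex subset of a normed space which are quasiconvex in the second variable and coercive with respect to a compact set. We prove that Ky Fan's minimax inequality remains true when, at each point of that set, upper semicontinuity in the first variable holds only outside a set of zero lower one-dimensional density. Exceptional sets of lower density less than 1/100 are in fact allowed, whatever the dimension of the space. The exponent one cannot be increased, even in the plane. An application to the penalty method for bilevel equilibrium problems is given.

**Keywords** Ky Fan inequality · Approximate semicontinuity · Hausdorff content · Bilevel equilibrium problem · Penalty method

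**Mathematics Subject Classification** 26A15 · 28A78 · 47H10 · 90C33

## 1 Introduction

Throughout, $C$ is a nonempty convex subset of a real normed space $X$. An *equilibrium bifunction* is a function $\theta:C\times C\to\mathbb R$ which vanishes on the diagonal. We write $S(C,\theta)$ for the solution set of the problem

$$\text{find } x^*\in C \text{ such that } \theta(x^*,y)\ge 0\quad\forall y\in C.\qquad \mathrm{EP}(C,\theta)$$

Two equilibrium bifunctions $\phi$ and $\psi$ give rise to the bilevel problem

$$\text{find } x^*\in S(C,\psi) \text{ such that } \phi(x^*,y)\ge 0\quad\forall y\in S(C,\psi).\qquad \mathrm{BEP}$$

Ky Fan's inequality [6] solves $\mathrm{EP}(C,\theta)$ when $C$ is compact and $\theta$ is upper semicontinuous in its first variable and quasiconvex in its second. Alleche [2, Theorem 1] showed, in $\mathbb R^n$, that semicontinuity is needed only at the points of a compact set of coercivity. He applied this to a penalty method for (BEP) studied earlier in [4, 5].

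Weaker continuity assumptions are known. Under Tian's transfer semicontinuity [17], each point which is not a solution has a neighborhood on which $\theta(\cdot,y)<0$ for some $y$. Later work lets the *deviation* $y$ vary over the neighborhood as an upper semicontinuous correspondence; see [9, 13, 15] and the account in [12]. In these conditions the deviation must work on a whole neighborhood, because the proofs glue deviations along an open cover.

In this paper, we remove that requirement for quasiconvex coercive bifunctions in normed spaces. A deviation defined on a ball of radius $r$ may fail on any set of one-dimensional Hausdorff content less than $r/100$. This set depends on the ball and may be dense in it. The main tool is a covering lemma whose constant does not depend on the dimension.

In the last part, we treat the penalty method for (BEP) with discontinuous, coercive data which are convex in the second variable, $\psi$ being pseudomonotone. We then give an example on a disc to which our theorem applies, although the neighborhood conditions above fail at all interior points outside a set of arbitrarily small content. Another example shows that one-dimensional density cannot be replaced by $s$-dimensional density for any $s>1$.

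## 2 On semicontinuity outside small sets

This section introduces the weakened semicontinuity and proves the existence theorem. We denote open and closed balls of $X$ by $B(x,r)$ and $\overline B(x,r)$. The *one-dimensional Hausdorff content* of $E\subset X$ is

$$h(E)=\inf\Big\{\sum_k \operatorname{diam}A_k \;\Big|\; E\subset\bigcup_k A_k\Big\}.$$

The infimum is over countable covers, and it is unchanged if the sets $A_k$ are required to be open. We call $E$ *sparse at $x$* if

$$\lim_{r\to0^+}\frac{h(E\cap\overline B(x,r))}{r}=0,$$

and *weakly sparse at $x$* if the lower limit of this quotient is $0$.

Let $A\subset C$. A function $f:C\to\mathbb R$ will be called

1. *1-approximately upper semicontinuous on $A$ with respect to $C$* if $\{w\in C\mid f(w)\ge a\}$ is sparse at $x$ whenever $x\in A$ and $a>f(x)$;
2. *weakly 1-approximately upper semicontinuous on $A$ with respect to $C$* if this set is weakly sparse at $x$ whenever $x\in A$ and $a>f(x)$.

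Upper semicontinuity on $A$ with respect to $C$, in the sense of [2], means that this set misses a neighborhood of $x$. It therefore implies both properties. On the real line, the first property is the classical approximate upper semicontinuity.

The next proposition supplies functions with the second property. It will be used in Example 1.

**Proposition 1** *Let $(a_j)_{j\ge1}$ be any sequence in $X$, and let $\rho_j>0$ satisfy $\rho_{j+1}\le\rho_j/2$ and $\rho_{j+1}/\rho_j\to0$. Put*
$$v(w)=\sup_j\,\max\{0,\,1-\|w-a_j\|/\rho_j\}.$$
*If $g:C\times[0,1]\to\mathbb R$ is continuous, then $w\mapsto g(w,v(w))$ is weakly 1-approximately upper semicontinuous on $C$.*

*Proof* Let $v_j$ be the maximum of the first $j$ terms. It is $1/\rho_j$-Lipschitz, and $v_j\to v$ pointwise. Moreover $v=v_j$ outside $N_j=\bigcup_{k>j}B(a_k,\rho_k)$, and $h(N_j)\le4\rho_{j+1}$. With $r_j=\sqrt{\rho_j\rho_{j+1}}$, we have $h(N_j)/r_j\to0$. For $x\in C$ and $w\in\overline B(x,r_j)\setminus N_j$,
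$$|v(w)-v(x)|\le r_j/\rho_j+|v_j(x)-v(x)|,$$
and the right-hand side tends to $0$. Hence, if $a>g(x,v(x))$ and $j$ is large, every $w\in C\cap\overline B(x,r_j)$ with $g(w,v(w))\ge a$ lies in $N_j$. ∎

The following covering lemma is the main step. Its proof uses a growth process modeled on the moat-growing algorithm of Goemans and Williamson [7]; the ball constructions of Jerrard [11] and Sandier [14] are in the same spirit. What matters here is that the constants depend neither on $X$ nor on $m$.

**Lemma 1** *For $i=1,\dots,m$, let $x_i\in X$, $r_i>0$, and let $\mathcal H_i$ be a finite family of nonempty subsets of $X$ such that*
$$\sum_{H\in\mathcal H_i}\operatorname{diam}H\le r_i/100 .$$
*Let $G\subset\bigcup_i B(x_i,r_i/10)$, and suppose that $\mathcal H_i$ covers $G\cap B(x_i,r_i)$ for every $i$. Then there are subfamilies $\mathcal Q_i\subset\mathcal H_i$ such that*

1. *every member of $\mathcal Q_i$ is contained in $B(x_i,r_i)$;*
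2. *for $i\ne j$, the members of $\mathcal Q_i$ are disjoint from those of $\mathcal Q_j$;*
3. *$\mathcal Q_1\cup\dots\cup\mathcal Q_m$ covers $G$.*

*Proof* We call the members of the families $\mathcal H_i$ *holes*, and write $d_H=\operatorname{diam}H$. Points of $G$ which belong to exactly the same holes are covered by the same subfamilies. Keeping one point of each such type, we may assume that $G$ is finite.

*Step 1: the growth process.* We give each $g\in G$ a radius $R_t(g)$, continuous and nondecreasing in the time $t\ge0$, with $R_0(g)=0$. At time $t$:

- Two points $g,g'\in G$ are *linked* if $\|g-g'\|\le R_t(g)+R_t(g')$. The connected components of the resulting graph on $G$ are the *clusters*.
- A hole $H$ is *absorbed* if $R_t(g)\ge d_H$ for some $g\in G\cap H$.
- A cluster $\Omega$ is *settled* if, for some $i$, we have $\Omega\subset B(x_i,4r_i/5)$ and every member of $\mathcal H_i$ meeting $\Omega$ is absorbed. Otherwise $\Omega$ is *active*.

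The radii in active clusters increase with speed one, and the others stay constant, until a new link appears or a new hole is absorbed. At such an *event* the classification is updated and the process continues. Links and absorptions are permanent, so there are finitely many events. The process is thus defined for all $t\ge0$, and the classification is constant on each of finitely many intervals $[t_k,t_{k+1})$, the last of which is unbounded.

A cluster which is active at an event contains a cluster which was active just before it. Indeed, otherwise its radii were constant just before the event, so no new link appeared inside it. It was then a single settled cluster, and it is still settled. Going backwards through the events, we obtain:

(∗) If $\Omega$ is active at time $t$, there are clusters $\Omega_s$, $0\le s\le t$, increasing with $s$, such that $\Omega_t=\Omega$ and $\Omega_s$ is active at time $s$.

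*Step 2: an estimate.* Let $p\in X$ and $\pi(w)=\|w-p\|$. Let $T>0$, and let $A\subset G\cap B(x_i,4r_i/5)$ be a union of clusters at every time $t<T$. Writing $|\cdot|$ for Lebesgue measure on $\mathbb R$, we claim that

$$\Big|\bigcup_{g\in A}\big[\pi(g)-R_T(g),\,\pi(g)+R_T(g)\big]\Big|\le 0.14\,r_i. \tag{1}$$

For $H\in\mathcal H_i$, let $\widehat H=[\inf\pi(H),\sup\pi(H)]$, an interval of length at most $d_H$. Let $\tau_H\in[0,\infty]$ be the first time at which $H$ is absorbed. Put

$$J_t=\bigcup_{H\in\mathcal H_i}\widehat H\;\cup\;\bigcup_{g\in A}\big[\pi(g)-R_t(g),\,\pi(g)+R_t(g)\big].$$

Then $|J_0|\le\sum_{H\in\mathcal H_i}d_H$, and $t\mapsto|J_t|$ is Lipschitz. The intervals of two linked points intersect, so $\pi$ maps each cluster in $A$ into a single component of $J_t$. Let $n(t)$ be the number of components which contain the image of an active cluster in $A$. Only these components grow, and each grows with speed at most one at either end. Hence

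$$\frac{d}{dt}|J_t|\le 2n(t)\quad\text{for almost every } t\in(0,T).$$

Fix $t\in(0,T)$ and a component $P$ of $J_t$ containing $\pi(\Omega)$, where $\Omega\subset A$ is active. Take the clusters $\Omega_s$ given by (∗). For $s\in[t/3,2t/3]$, the cluster $\Omega_s$ is active and lies in $B(x_i,4r_i/5)$. It therefore contains a point $g_s$ of some $H_s\in\mathcal H_i$ which is not absorbed at time $s$. We have $\widehat{H_s}\subset P$, and the radius of $g_s$ increases with speed one throughout $[s,t]$.

One possibility is that $d_{H_s}\ge t/3$ for some $s$. Otherwise, for every $s\in[t/3,2t/3]$,
$$s<\tau_{H_s}\le s+d_{H_s}<t.$$
In that case $[t/3,2t/3]$ is covered by the intervals $[\tau_H-d_H,\tau_H]$ of those $H\in\mathcal H_i$ for which $\widehat H\subset P$ and $\tau_H<t<3\tau_H$. The diameters of these holes then add up to at least $t/3$. In both cases,

$$1\le\sum_{H\in\mathcal H_i,\ \widehat H\subset P}f_H(t),\qquad\text{where}\quad f_H(t)=\mathbf 1_{\{t\le 3d_H\}}+\frac{3d_H}{t}\,\mathbf 1_{\{\tau_H<t<3\tau_H\}}.$$

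Each $\widehat H$ lies in only one component, so $n(t)\le\sum_{H\in\mathcal H_i}f_H(t)$. Since $\int_0^\infty f_H(t)\,dt\le(3+3\ln3)\,d_H$, we get

$$|J_T|\le(7+6\ln 3)\sum_{H\in\mathcal H_i}d_H\le\frac{14\,r_i}{100}.$$

This proves (1).

*Step 3: clusters remain small.* For each $g\in G$, fix an index $i(g)$ with $g\in B(x_{i(g)},r_{i(g)}/10)$. Put $r(\Omega)=\max_{g\in\Omega}r_{i(g)}$. We claim that at all times every cluster satisfies

$$\operatorname{diam}\Omega\le r(\Omega)/3. \tag{2}$$

Note that (2) gives $\Omega\subset B(x_j,4r_j/5)$ for some $j$ with $r_j=r(\Omega)$.

At time $0$ the clusters are singletons. Suppose that (2) first fails at an event $T>0$, for a cluster $\Omega$. Let $r=r(\Omega)$, and choose $g_0\in\Omega$ such that $r_i=r$ for $i=i(g_0)$.

The set $\Omega$ is a union of clusters existing just before $T$, which we call its *pieces*. Each piece satisfies (2), so it has diameter at most $r/3$ and lies in some $B(x_j,4r_j/5)$ with $r_j\le r$. Applying (1) to each piece gives
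$$2R_T(g)\le0.14\,r\quad\forall g\in\Omega.$$

Since $\operatorname{diam}\Omega>r/3$, there is a chain $g_0,g_1,\dots,g_q$, with consecutive points linked at time $T$, such that $\|g_k-g_0\|\le r/6$ for $k<q$ and $\|g_q-g_0\|>r/6$. By the bound on the radii, $\|g_q-g_0\|\le r/6+0.14\,r$. Let $A$ be the union of the pieces containing $g_0,\dots,g_q$. Every $g\in A$ satisfies

$$\|g-x_i\|<\frac r{10}+\frac r6+0.14\,r+\frac r3=0.74\,r.$$

Thus (1) applies to $A$, with $p=g_0$. But the intervals of consecutive points of the chain intersect, so their union contains $[0,\pi(g_q)]$. This interval has length greater than $r/6>0.14\,r$, a contradiction. So (2) holds.

*Step 4: conclusion.* After the last event all clusters are settled. Indeed, the radii of an active cluster would tend to infinity, and every hole meeting it would be absorbed. By Step 3, it would then be settled.

For each final cluster $\Omega$, choose an index $i$ for which it is settled, and put into $\mathcal Q_i$ all members of $\mathcal H_i$ that meet $\Omega$. They cover $\Omega$ and lie in $B(x_i,r_i)$. This gives properties 1 and 3.

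Let $R$ denote the final radii, and let $H$ be a hole chosen for $\Omega$. There is $g\in G\cap H$ with $R(g)\ge d_H$, so $H\subset\overline B(g,R(g))$. This point is linked to the points of $H\cap\Omega$, and hence $g\in\Omega$. The balls $\overline B(g,R(g))$ of points in different clusters are disjoint. So holes chosen for different clusters are disjoint, which gives property 2. ∎

We can now say how far a deviation may fail. Let $\theta$ be an equilibrium bifunction, $x\in C$ and $r>0$. We call $B(x,r)$ *admissible for $\theta$* if there is a correspondence $\xi$ from $F=C\cap\overline B(x,r)$ to $C$ such that

(a) $\xi$ has a closed graph and nonempty convex values, all contained in one compact subset of $C$;

(b) $w\notin\xi(w)$ for every $w\in F$;

(c) the *exceptional set* $E=\{w\in F\mid\theta(w,y)\ge0\text{ for some }y\in\xi(w)\}$ satisfies $h(E)<r/100$.

The *core* of such a ball is $B(x,r/10)$.

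We shall use Himmelberg's theorem [10]: an upper semicontinuous correspondence from a nonempty convex subset $C$ of a Hausdorff locally convex space to itself has a fixed point, provided its values are nonempty, closed, convex and contained in one compact subset of $C$.

**Theorem 1** *Let $\theta:C\times C\to\mathbb R$ be an equilibrium bifunction such that*

1. *$\theta(x,\cdot)$ is quasiconvex for every $x\in C$;*
2. *there are a compact set $K\subset C$ and $y_0\in C$ with $\theta(x,y_0)<0$ for all $x\in C\setminus K$.*

*Then some point of $K$ lies in the core of no admissible ball. In particular, $\mathrm{EP}(C,\theta)$ has a solution if every point of $K\setminus S(C,\theta)$ is the center of an admissible ball.*

*Proof* Note that $y_0\in K$. Suppose that the cores cover $K$. By compactness, there are admissible balls $B(x_i,r_i)$, $i=1,\dots,m$, and $\delta>0$ such that

$$\{w\in C\mid\operatorname{dist}(w,K)\le\delta\}\subset\bigcup_{i=1}^mB(x_i,r_i/10). \tag{3}$$

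Let $F_i,\xi_i,E_i$ be the corresponding objects, let $A_i\subset C$ be a compact set containing the values of $\xi_i$, and put $U_i=C\cap B(x_i,r_i)$. We add an index $0$ by setting

$$F_0=\{w\in C\mid\operatorname{dist}(w,K)\ge\delta\},\qquad U_0=\{w\in C\mid\operatorname{dist}(w,K)>\delta\},$$

and $\xi_0(w)=A_0=\{y_0\}$ on $F_0$. By assumption 2, the exceptional set $E_0$ of $\xi_0$ is empty.

*Step 1: reduction to finitely many holes.* For a nonempty $I\subset\{0,\dots,m\}$, let $Z_I$ be the set of those $w\in\bigcap_{i\in I}F_i$ which can be written as a convex combination $w=\sum_{i\in I}t_ia_i$ with $a_i\in\xi_i(w)$. The sets $A_i$ are compact, the sets $F_i$ are closed in $C$, and the graphs are closed. Hence $Z_I$ is compact.

For such a combination, quasiconvexity gives $0=\theta(w,w)\le\max_{i\in I}\theta(w,a_i)$. Thus $Z_I\subset\bigcup_{i\in I}E_i$.

Cover each $E_i$, $i\ge1$, by open sets whose diameters add up to less than $r_i/100$. Each $Z_I$ is covered by finitely many of the sets attached to indices in $I$, and there are finitely many $I$. Keep only these finitely many sets and take their closures in $X$. Whenever two sets with the same index intersect, replace them by their union; this does not increase the sum of the diameters. We obtain finite families $\mathcal H_i$, each consisting of pairwise disjoint closed sets with total diameter less than $r_i/100$. With $\mathcal H_0=\emptyset$ and $D_i=\bigcup_{H\in\mathcal H_i}H$, we have

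$$Z_I\subset\bigcup_{i\in I}D_i\quad\text{for every nonempty } I. \tag{4}$$

*Step 2: an open cover.* Let $G=C\setminus\bigcup_{i=0}^m(U_i\setminus D_i)$. This set misses $U_0$, so by (3) it lies in the union of the cores. Also $G\cap B(x_i,r_i)\subset D_i$ for $i\ge1$. Let $\mathcal Q_i$ be given by Lemma 1, let $Q_i$ be the union of its members, and put $Q_0=\emptyset$.

The sets $Q_i$ are closed and pairwise disjoint, and $C\cap Q_i\subset U_i$. The set $D_i\setminus Q_i$ is the union of the remaining members of $\mathcal H_i$, so it is closed as well. Therefore the sets

$$W_i=U_i\setminus\Big((D_i\setminus Q_i)\cup\bigcup_{j\ne i}Q_j\Big),\qquad i=0,\dots,m,$$

are open in $C$. A point of $C\cap Q_j$ belongs to $W_j$ and to no other $W_i$. A point of $C$ outside all the $Q_j$ is not in $G$, so it belongs to some $U_i\setminus D_i$, and then to $W_i$. Hence the $W_i$ cover $C$.

*Step 3: a fixed point.* Choose continuous functions $\lambda_i:C\to[0,1]$ with sum $1$ and $\{\lambda_i>0\}\subset W_i$. Put

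$$\Phi(w)=\sum_{i:\ \lambda_i(w)>0}\lambda_i(w)\,\xi_i(w).$$

The values of $\Phi$ are nonempty and convex. They lie in the compact subset of $C$ formed by the convex combinations $\sum_{i=0}^m t_ia_i$ with $a_i\in A_i$.

The graph of $\Phi$ is closed. Indeed, let $w_n\to w$ in $C$ and $z_n=\sum_i\lambda_i(w_n)a_{i,n}\to z$, where $a_{i,n}\in A_i$, and $a_{i,n}\in\xi_i(w_n)$ whenever $\lambda_i(w_n)>0$. Along a subsequence, $a_{i,n}\to a_i$ for all $i$. Then $a_i\in\xi_i(w)$ whenever $\lambda_i(w)>0$, so $z\in\Phi(w)$.

Consequently $\Phi$ is upper semicontinuous with compact values, and Himmelberg's theorem gives $w\in\Phi(w)$. Let $I=\{i\mid\lambda_i(w)>0\}$, so that $w\in Z_I$. By (4), $w\in D_j$ for some $j\in I$, and necessarily $j\ge1$. Since $w\in W_j$, we have $w\in Q_j$. Then $w$ lies in no other $W_i$, so $I=\{j\}$ and $w\in\xi_j(w)$. This contradicts (b) and proves the first assertion.

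The second assertion follows, since every core contains its center. ∎

As in [2], write $\theta^+(y)=\{w\in C\mid\theta(w,y)\ge0\}$. Constant deviations give the following extension of [2, Theorem 1].

**Corollary 1** *Let $\theta$ be an equilibrium bifunction satisfying assumptions 1 and 2 of Theorem 1. Suppose that for every $x\in K\setminus S(C,\theta)$ there is $y\in C\setminus\{x\}$ such that*
$$\liminf_{r\to0^+}\frac{h\big(\theta^+(y)\cap\overline B(x,r)\big)}{r}<\frac1{100}. \tag{5}$$
*Then $\mathrm{EP}(C,\theta)$ has a solution. Condition (5) can be met, in particular, when $\theta$ is weakly 1-approximately upper semicontinuous in its first variable on $K$ with respect to $C$.*

*Proof* Choose $r<\|y-x\|$ for which the quotient in (5) is less than $1/100$. Then $\xi\equiv\{y\}$ makes $B(x,r)$ admissible, and Theorem 1 applies. For the last statement, take any $y$ with $\theta(x,y)<0$. Then $y\neq x$, and $\theta^+(y)$ is weakly sparse at $x$. ∎

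We end the section by comparing these results with earlier ones.

Transfer semicontinuity [17] corresponds to a constant $\xi$ with an empty exceptional set. For compact $C$, the local selection conditions of the type used in [9, 12, 15] correspond to a general $\xi$ with an empty exceptional set; condition (b) is then automatic. Thus, for quasiconvex bifunctions in normed spaces, Theorem 1 contains the existence results obtained from these conditions, and Example 1 below shows that it is strictly stronger. Those works also deal with more general spaces or weaker convexity, which we do not consider. Tian [18] gives a condition equivalent to solvability, called recursive transfer semicontinuity. It involves chains of deviations of arbitrary length, rather than the local behavior of the functions $\theta(\cdot,y)$.

The closest results we know that dispense with whole neighborhoods concern maps. On the line, approximately continuous functions have the intermediate value property [3]. Hamilton [8] and Stallings [16] obtained fixed points for peripherally continuous self-maps of an $n$-cell, $n\ge2$. These maps are controlled only on the boundaries of suitable small neighborhoods. That theorem needs no density assumption, but it is finite-dimensional and requires the values on those boundaries to be close to the value at the point. Theorem 1 uses only signs and holds in every normed space. Under a mere bound on the size of the discontinuities, one obtains approximate fixed points; see [1].

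## 3 A penalty method for discontinuous bilevel equilibrium problems

We now apply Theorem 1 to (BEP). For $\epsilon>0$, put $\varphi_\epsilon=\psi+\epsilon\phi$. The penalized problem is $\mathrm{EP}(C,\varphi_\epsilon)$.

The convergence proof in [2, Theorem 3] passes to the limit by upper semicontinuity. This is not possible here, because penalized solutions may lie in the exceptional sets. Instead, we use the first assertion of Theorem 1 to locate suitable ones.

**Theorem 2** *Let $\phi$ and $\psi$ be equilibrium bifunctions on $C$ such that*

1. *$\psi$ is pseudomonotone, that is, $\psi(x,y)\ge0$ implies $\psi(y,x)\le0$;*
2. *$\phi(x,\cdot)$ and $\psi(x,\cdot)$ are convex for every $x\in C$;*
3. *there are a compact set $K\subset C$ and $y_0\in C$ with $\phi(x,y_0)<0$ and $\psi(x,y_0)\le0$ for all $x\in C\setminus K$;*
4. *$\phi$ and $\psi$ are 1-approximately upper semicontinuous in the first variable on $K$ with respect to $C$.*

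*Then $S(C,\varphi_\epsilon)\ne\emptyset$ for every $\epsilon>0$, and the set $S^*$ of solutions of* (BEP) *lying in $K$ is nonempty. Every open set containing $S^*$ meets $S(C,\varphi_\epsilon)$ for all sufficiently small $\epsilon$.*

*Suppose in addition that $\phi$ is strictly pseudomonotone, that is, $\phi(x,y)\ge0$ and $x\ne y$ imply $\phi(y,x)<0$. Then* (BEP) *has a unique solution $x^*$, and for every sequence $\epsilon_n\to0^+$ one can choose $x_n\in S(C,\varphi_{\epsilon_n})$ with $x_n\to x^*$.*

*Proof* A union of two sets which are sparse at a point is sparse there. So $\varphi_\epsilon$ is 1-approximately upper semicontinuous in its first variable on $K$ with respect to $C$. It also satisfies both assumptions of Theorem 1. By Corollary 1 and its proof, $S(C,\varphi_\epsilon)\neq\emptyset$, and every point of $K\setminus S(C,\varphi_\epsilon)$ is the center of a ball admissible for $\varphi_\epsilon$.

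Let $x\in K\setminus S^*$. We claim that there are $y\in C\setminus\{x\}$, $\epsilon_x>0$ and a set $N$, sparse at $x$, such that

$$\varphi_\epsilon^+(y)\subset N\quad\forall\epsilon\in(0,\epsilon_x). \tag{6}$$

If $x\notin S(C,\psi)$, choose $y$, $a$ and $b$ with $\psi(x,y)<a<0$ and $b>\max\{0,\phi(x,y)\}$. Put
$$N=\{w\in C\mid\psi(w,y)\ge a\}\cup\{w\in C\mid\phi(w,y)\ge b\}.$$
Outside $N$ we have $\varphi_\epsilon(w,y)<a+\epsilon b$, so (6) holds with $\epsilon_x=-a/b$.

If $x\in S(C,\psi)$, there is $y\in S(C,\psi)$ with $\phi(x,y)<0$. Pseudomonotonicity gives $\psi(w,y)\le0$ for all $w\in C$. So (6) holds with $N=\phi^+(y)$ and $\epsilon_x=1$.

By (6), there is a single ball $B(x,r_x)$ which is admissible for every $\varphi_\epsilon$ with $\epsilon<\epsilon_x$. Let $V\supset S^*$ be open. Finitely many cores $B(x,r_x/10)$ cover the compact set $K\setminus V$. Let $\epsilon$ be smaller than the corresponding numbers $\epsilon_x$. Theorem 1 gives a point $x_\epsilon\in K$ lying in the core of no ball admissible for $\varphi_\epsilon$. Then $x_\epsilon\in V$ and, by the first paragraph, $x_\epsilon\in S(C,\varphi_\epsilon)$. In particular, $V$ cannot be empty, so $S^*\neq\emptyset$.

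Finally, two distinct solutions $x^*,z^*$ of (BEP) would satisfy $\phi(x^*,z^*)\ge0$ and $\phi(z^*,x^*)\ge0$. Strict pseudomonotonicity excludes this. Taking for $V$ the balls centered at $x^*$, we obtain $\operatorname{dist}(x^*,S(C,\varphi_\epsilon))\to0$ as $\epsilon\to0^+$. ∎

**Remark 1** If $\phi$ and $\psi$ are upper semicontinuous in the first variable on $K$ with respect to $C$, the set $N$ in (6) misses a neighborhood of $x$. Since $S(C,\varphi_\epsilon)\subset K$, compactness then gives $S(C,\varphi_\epsilon)\subset V$ for small $\epsilon$. This recovers the convergence of every sequence of penalized solutions in [2, Theorem 3]. Under the assumptions of Theorem 2 a choice is needed, as Example 3 shows.

Our first example separates Theorem 1 from the neighborhood conditions. The second shows its limits.

**Example 1** Let $C=K$ be the closed unit disc of the Euclidean plane. Let $v$ be as in Proposition 1, with $(a_j)$ a dense sequence in $C$. Put
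$$M(w)=(\cos\pi v(w),\,\sin\pi v(w)),\qquad\theta(w,y)=\langle M(w),y-w\rangle.$$
By Proposition 1, $\theta$ satisfies the assumptions of Corollary 1. The same is true with $M(w)$ replaced by $\Psi(w,v(w))$, for any continuous $\Psi:C\times[0,1]\to\mathbb R^2$.

Since $M$ never vanishes, no interior point of $C$ is a solution. Let $x$ be an interior point with $v(x)=0$. This excludes only a set of content at most $4\rho_1$, which can be made as small as we wish.

Suppose that a correspondence $\xi$ satisfying (a) on a ball around $x$ has an empty exceptional set. Take $a_{j_k}\to x$ and $y_k\in\xi(a_{j_k})$. We may assume that $y_k\to y\in\xi(x)$. With $e=(1,0)$, we have $M(a_{j_k})=-e$, so $\langle e,y_k-a_{j_k}\rangle>0$. Since $M(x)=e$, the limit gives $\theta(x,y)\ge0$, a contradiction. Thus upper semicontinuity, transfer semicontinuity and the local selection condition all fail at every such $x$.

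**Example 2** Let $C=K$ be the same disc. For $w=\rho(\cos t,\sin t)$ with $0<\rho\le1$ and $0\le t<2\pi$, put
$$M(w)=(\cos\omega,\sin\omega),\qquad\omega=\min\{2\pi,\,t/\rho\}.$$
Let $M(0)=e$ and $\theta(w,y)=\langle M(w),y-w\rangle$. The field $M$ never vanishes, and $M(w)=w$ on the unit circle. Hence $\mathrm{EP}(C,\theta)$ has no solution.

The field $M$ is continuous on $C\setminus\{0\}$, and it equals $e$ outside the cusp $N=\{0<t<2\pi\rho\}$. For $r\le1/6$, the set $N\cap\overline B(0,r)$ lies in a sector of radius $r$ and angle at most $\pi/3$. So its diameter is at most $r$, and
$$h\big(\theta^+(-e)\cap\overline B(0,r)\big)\le r.$$
Therefore $1/100$ cannot be replaced in (5) by any number greater than $1$.

Moreover, $N\cap\overline B(0,r)\subset[0,r]\times[0,2\pi r^2]$, and this rectangle is covered by $O(1/r)$ squares of side $2\pi r^2$. Define the $s$-dimensional content using the sums $\sum_k(\operatorname{diam}A_k)^s$. For $s>1$, this content of $N\cap\overline B(0,r)$ is $O(r^{2s-1})=o(r^s)$. Hence Corollary 1 becomes false if sparseness is defined by $s$-dimensional content divided by $r^s$, for any $s>1$. In particular, approximate continuity with respect to Lebesgue measure is not sufficient in the plane.

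**Example 3** Let $C=K=[0,1]$, $\epsilon_n\to0^+$ and $p_n=\frac12+2^{-n}$ for $n\ge3$. The intervals $I_n=[p_n-4^{-n},p_n+4^{-n}]$ are pairwise disjoint, and their union is sparse at $1/2$. Let $\mu=1$ outside their interiors, let $\mu(p_n)=\epsilon_n(1-p_n)$, and let $\mu$ be affine on each half of $I_n$. Then $\mu$ is positive, and continuous except at $1/2$. Put
$$\psi(w,y)=\mu(w)(y-w),\qquad\phi(w,y)=(w-1)(y-w).$$
All assumptions of Theorem 2 hold, including strict pseudomonotonicity of $\phi$, and $x^*=0$. However, $\varphi_{\epsilon_n}(p_n,\cdot)\equiv0$. So $p_n\in S(C,\varphi_{\epsilon_n})$, while $p_n\to1/2$.

To summarize, for quasiconvex coercive bifunctions in normed spaces, Ky Fan's inequality tolerates exceptional sets of small one-dimensional density, and one is the largest exponent for which this holds. We have not determined the best dimension-free constant in (5). Corollary 1 and Example 2 place it between $1/100$ and $1$.
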